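# Robust Bundle Pricing Revisited: The Optimal Submodular Menu for Independent, Highly Dispersed Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller of $N$ goods knows that a customer's valuations are independent and nonnegative, and otherwise knows only their means $\mu_n$ and variances $\sigma_n^2$. Li and Prokhorov (2024) price the pure bundle from such moments and assert that mixed bundling cannot raise the worst-case revenue. We determine exactly how far their solution can be improved by deterministic menus with submodular prices, provided that $\sum_n\mu_n^2/\sigma_n^2\le 1/3$. These menus include separate sales and pure, mixed and clustered bundling. A chain of nested bundles is optimal among them, and we give its value and its worst-case distribution. The gain over pure bundling is at most a factor of $N$, and this factor is sharp. With equal means and variances there is no gain. The answer changes if the valuations are also known to be identically distributed. For fixed $N\ge2$ and $\sigma/\mu\to\infty$, the best deterministic menu of any form then guarantees asymptotically $\frac{N\mu}{N+2}\big(\frac{2\mu}{(N+2)\sigma}\big)^{2/N}$. Separate sales attain this value and beat pure bundling by an unbounded factor.

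## 1. Introduction

Pricing from a mean and a variance is well understood for a single good. Cantelli's inequality gives the best posted price (Azar and Micali 2013, Chen et al. 2022), and Carrasco et al. (2018) give the best random price. For several goods, exact solutions are available when the dependence between valuations is left largely unrestricted (Carroll 2017, Che and Zhong 2021).

Less is known under independence, because product distributions do not form a convex set. Chen et al. (2022) compare separate sales with pure and clustered bundling by aggregating moments. Giannakopoulos et al. (2019) bound revenue ratios, and van Eck et al. (2025) study the optimality of bundling as the number of goods grows. Li and Prokhorov (2024), henceforth LP, use independence directly. They propose that the worst case for a bundle is a product of two-point distributions of equal range. From this they derive a bundle price (their Corollary 2) and conclude that mixed bundling adds nothing (their Corollary 3).

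This paper asks how much a richer menu can add. We answer the question exactly, for every $N$ and over all deterministic submodular menus, when valuations are nonnegative and

$$W:=\sum_{n=1}^N\frac{\mu_n^2}{\sigma_n^2}\le\frac13. \tag{1.1}$$

We know of no earlier exact solution over such a class for finitely many independent goods with known moments.

The first step is a ceiling. Against any submodular menu, we construct independent two-point valuations that hold revenue to an explicit number $Z^*$. The construction adapts the lexicographically optimal base of Fujishige (1980), which is also the idea behind max-min fairness.

The second step shows that a chain of nested bundles guarantees $Z^*$ against all admissible distributions. The difficulty is that nature could hide some variability below the prices. A stopping argument shows that this creates at least as much revenue as it removes. Nested menus are familiar from models with a known distribution (Bergemann et al. 2021). Here they arise because LP's equal range property holds within each tier, while the range grows from one tier to the next.

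Under (1.1), it follows that LP's price is optimal among submodular menus when the moments are equal. Their Corollary 3 can fail by a factor approaching $N$ when the moments differ, but by no more. We also treat identically distributed valuations with large variance, where we find the asymptotically best deterministic menu without assuming submodularity.

Section 2 sets out the model. Section 3 proves the ceiling and Section 4 attains it. Section 5 gives applications and Section 6 concludes. A Supplement contains one longer proof.

## 2. Benchmark Results

### 2.1. Menus

The valuations $X_1,\dots,X_N$ are *admissible* if they are independent and nonnegative, with $\mathbb E X_n=\mu_n>0$ and $\operatorname{Var}X_n\le\sigma_n^2$. Nonnegativity is our assumption and is not imposed by LP. We write $x(B)=\sum_{n\in B}x_n$.

A *menu* assigns a price $p(B)\in[0,\infty]$ to each set of goods, with $p(\emptyset)=0$. The customer buys a set maximizing $X(B)-p(B)$. As in LP, ties go against the seller, so she takes the cheapest such set. The *guarantee* $\Pi(p)$ is the infimum of the expected payment over admissible valuations.

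Requiring the variances to equal $\sigma_n^2$ would not change $\Pi(p)$. We can mix each marginal, with weight $\varepsilon$, with a nonnegative distribution of the same mean and suitable variance. Payments never exceed total value, so revenue moves by at most $N\varepsilon\sum_n\mu_n$.

A menu with finite prices is *submodular* if $p(A\cup B)+p(A\cap B)\le p(A)+p(B)$ for all $A,B$. Examples are separate sales, pure bundling, clustered bundling, two-part tariffs, and mixed bundling, where $p(B)=\min\{q,\sum_{n\in B}p_n\}$. A menu with finite prices is *subadditive* if $p(A\cup B)\le p(A)+p(B)$. This weaker condition holds whenever customers may combine offers.

### 2.2. Two-Point Distributions

Put $\beta_n(\delta)=\sigma_n^2/(\sigma_n^2+\delta^2)$. The following bound is classical (Mallows and Richter 1969).

**Lemma 1.** (Conditional Mean) *If an event $E$ has probability $b>0$ and $\mathbb E(X_n\mid E)=\mu_n-d$, then $b\le\beta_n(d)$.*

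*Proof.* We have $b^2d^2=\operatorname{Cov}(X_n,\mathbb I_E)^2\le\sigma_n^2b(1-b)$. ∎

For $0\le\delta\le\mu_n$, let $F_n(\delta)$ take the *low* value $\mu_n-\delta$ with probability $\beta_n(\delta)$ and the *high* value $\mu_n+\sigma_n^2/\delta$ otherwise. Thus $F_n(0)$ is constant. These distributions are admissible, and the probabilities of their high values sum to at most $W$.

We assume (1.1) from now on unless stated otherwise. The reciprocal of the range of $F_n(\delta)$ is $\delta/(\sigma_n^2+\delta^2)$. Since $\mu_n<\sigma_n$, this has a positive derivative on $[0,\mu_n]$, where it rises to $\bar t_n=\mu_n/(\sigma_n^2+\mu_n^2)$.

Let $\bar t=\max_n\bar t_n$. For $t\in[0,\bar t]$, define $\delta_n(t)\in[0,\mu_n]$ by

$$\frac{\delta_n(t)}{\sigma_n^2+\delta_n(t)^2}=\min\{t,\bar t_n\}.$$

Given $\theta\in[0,\bar t]^N$, we abbreviate $\delta_n=\delta_n(\theta_n)$, $\ell_n=\mu_n-\delta_n$ and $\beta_n=\beta_n(\delta_n)$, and set

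$$G(\theta)=\sum_{n=1}^N\ell_n\Big(1-\prod_{j:\,\theta_j\le\theta_n}\beta_j\Big),\qquad Z^*=\max_\theta G(\theta). \tag{2.1}$$

The index sets in (2.1) can only grow on passing to a limit. Hence $G$ is upper semicontinuous and the maximum exists. It is positive.

### 2.3. The Pure Bundle

For constant $\theta$, formula (2.1) is LP's equal-range objective, with low values kept nonnegative. With equal moments, write $\beta$ for the common function $\beta_n$. The optimal value is then

$$Z_{LP}=\max_{0\le\delta\le\mu}N(\mu-\delta)\big(1-\beta(\delta)^N\big). \tag{2.2}$$

LP obtain this from their Proposition 1, which states that $\Pr(X_1+\dots+X_N\le q)\le\beta(\mu-q/N)^N$ for $q<N\mu$. That inequality does not hold for all parameters. Let $N=2$, let each valuation be $0$ with probability $0.1$ and $10$ otherwise, and let $q=10$. The two sides are $0.19$ and $0.1296$. We therefore do not rely on it.

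## 3. A Ceiling on Revenue

### 3.1. Choosing the Ranges

Fix a menu $p$ and $\eta\in(0,1)$. Call $\theta$ *feasible* if $\ell(B)\le(1-\eta)p(B)$ for every $B$. Call $B$ *tight* if equality holds.

**Lemma 2.** (Bottlenecks) *There is a feasible $\theta$ with the following property. Each good $n$ with $\theta_n>0$ lies in a tight set $B_n$ such that every $j\in B_n$ with $\ell_j>0$ has $\theta_j\ge\theta_n$.*

*Proof.* The feasible set is compact and contains $(\bar t,\dots,\bar t)$. Choose a feasible $\theta$ that minimizes the largest coordinate, then the second largest, and so on.

Suppose that the property fails for $n$. Then every tight set containing $n$ meets $I=\{j:\ell_j>0,\ \theta_j<\theta_n\}$. Raise the coordinates in $I$ slightly, keeping them below $\theta_n$. Their low values fall strictly, so no set containing $n$ is now tight. We can then lower $\theta_n$ slightly and stay feasible. Every other coordinate that was at least $\theta_n$ is unchanged, which contradicts the choice of $\theta$. ∎

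### 3.2. Optimal Bound

**Proposition 1.** (Ceiling) *Under (1.1):*

*(a) Every submodular menu satisfies $\Pi(p)\le Z^*$.*

*(b) Every subadditive menu satisfies $\Pi(p)\le\frac{1+\sqrt W}{1-\sqrt W}\,Z^*$.*

*Proof.* Take $\theta$ from Lemma 2 and draw $X_n$ independently from $F_n(\delta_n)$. Let $J$ be the set of goods with high values. Each $n\in J$ has $\theta_n>0$. Put $L_n=\sum_{j:\theta_j\ge\theta_n}\ell_j$. With an empty maximum equal to zero, (2.1) reads

$$G(\theta)=\mathbb E\max_{n\in J}L_n .$$

The set $A=\bigcup_{n\in J}B_n$ contains $J$, and Lemma 2 gives $\ell(A)\le\max_{n\in J}L_n$. The customer weakly prefers her purchase $B$ to $A$. Since $X-\ell$ is nonnegative and vanishes outside $A$, feasibility gives

$$\eta\,p(B)\le p(B)-\ell(B)\le p(A)-\ell(A). \tag{3.1}$$

(a) The set function $(1-\eta)p-\ell$ is nonnegative and submodular, so a union of tight sets is tight. Thus $A$ is tight and the right side of (3.1) is $\eta p(A)$. It follows that $p(B)\le p(A)=\ell(A)/(1-\eta)$. Taking expectations gives $\Pi(p)\le Z^*/(1-\eta)$. Let $\eta\to0$.

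(b) If $J=\{n\}$, then (3.1) gives $p(B)\le p(B_n)$. For any $J$, it gives $p(B)\le\eta^{-1}\sum_{n\in J}p(B_n)$. Given that $n$ is high, another good is high with probability at most $W$. As $p(B_n)\le L_n/(1-\eta)$, the expected payment is at most

$$\frac{1+(\eta^{-1}-1)W}{1-\eta}\sum_n(1-\beta_n)L_n .$$

For $\eta=\sqrt W/(1+\sqrt W)$, the first factor equals $(1+\sqrt W)^2$. Finally,

$$Z^*\ge\sum_n\Pr(J=\{n\})L_n\ge(1-W)\sum_n(1-\beta_n)L_n.\qquad∎$$

## 4. Tiered Menus

A *tiered menu* splits the goods into nonempty tiers $D_1,\dots,D_K$. It offers $C_k=D_1\cup\dots\cup C_k$ at the price $Q_k=q_1+\dots+q_k$, where each $q_k>0$. Put $C_0=\emptyset$ and $Q_0=0$. Any other set costs as much as the first $C_k$ that contains it. The menu is submodular, because $p(B)=\sum_kq_k\mathbb I_{\{B\not\subseteq C_{k-1}\}}$.

Let $k(n)$ be the tier of good $n$, and let $S_k(x)=x(C_k)-Q_k$. A customer with valuations $x\ge0$ pays $Q_{\tau(x)}$, where $\tau(x)$ is the smallest maximizer of $S_k(x)$ over $0\le k\le K$.

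Now $\tau(x)\ge k$ exactly when some $j\ge k$ has $S_j(x)>S_i(x)$ for all $i<k$. This has two consequences:

- The function $\tau$ is nondecreasing in $x$.
- If $x_n>Q_{k(n)}$, then $\tau(x)\ge k(n)$.

### 4.1. Valuations Below the Prices

The next lemma says that if bounded valuations produce little revenue, then their means are close to a vector at which nothing sells.

**Lemma 3.** (Shrinking the Means) *Fix a tiered menu. Let $Y_n$ be independent, with $0\le Y_n\le Q_{k(n)}$ and means $\nu_n$. Put $r=\mathbb E Q_{\tau(Y)}$ and*

$$m_n=\nu_n\frac{(Q_{k(n)}-2r)^+}{Q_{k(n)}+2r}.$$

*Then $m(C_k)\le Q_k$ for every $k$.*

*Proof.* If $r=0$, then $Y(C_k)\le Q_k$ almost surely and the claim follows. So let $r>0$ and suppose that $m(C_k)>Q_k$. This forces $Q_k>2r$.

Put $V_n=Y_n$ if $n\in C_k$ and $Q_{k(n)}>2r$, and put $V_n=0$ otherwise. Since $(Q-2r)/(Q+2r)$ increases in $Q$,

$$v:=\mathbb E S_k(V)\ge m(C_k)\frac{Q_k+2r}{Q_k-2r}-Q_k>4r. \tag{4.1}$$

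Number the goods in order of tier. Let $T$ be the first $n\in C_k$ with $V_1+\dots+V_n>Q_{k(n)}$, and let $T=\infty$ if there is none.

If $T<\infty$, then $S_{k(T)}(V)>0\ge S_i(V)$ for all $i<k(T)$. Hence $\tau(Y)\ge\tau(V)\ge k(T)$, and so

$$\mathbb E\big[Q_{k(T)};\,T<\infty\big]\le r .$$

Moreover $V_T>0$, which implies $Q_{k(T)}>2r$. Therefore $\Pr(T<\infty)\le1/2$.

On $\{T=\infty\}$ we have $S_k(V)\le0$. On $\{T=n\}$ we have $V_1+\dots+V_n\le2Q_{k(n)}$. The later variables are independent of $\{T=n\}$, and their total mean is at most $Q_k+v$. Thus

$$v\le\mathbb E\big[2Q_{k(T)}+v;\,T<\infty\big]\le2r+v/2,$$

contradicting (4.1). ∎

### 4.2. Reduction to a Convex Program

For a tiered menu and $d\in\prod_n[0,\mu_n]$, define

$$\Phi_k(d)=\prod_{n:\,k(n)\ge k}\beta_n(d_n),\qquad H(d)=\sum_{k=1}^Kq_k\big(1-\Phi_k(d)\big).$$

**Proposition 2.** (Guarantee of a Tiered Menu) *Under (1.1), the function $H$ is convex. Every tiered menu guarantees at least*

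$$\min\big\{H(d):\ 0\le d\le\mu,\ \ (\mu-d)(C_k)\le Q_k\text{ for all }k\big\}. \tag{4.2}$$

*Proof.* The Hessian of $\Phi_k$ in the variables on which it depends is $\Phi_k\cdot(gg^\top-\operatorname{diag}h)$, where

$$g_n=\frac{2d_n}{\sigma_n^2+d_n^2},\qquad h_n=\frac{2(\sigma_n^2-d_n^2)}{(\sigma_n^2+d_n^2)^2}>0 .$$

We have

$$\sum_n\frac{g_n^2}{h_n}=\sum_n\frac{2d_n^2}{\sigma_n^2-d_n^2}\le\frac{2W}{1-W}\le1.$$

By the Cauchy–Schwarz inequality the Hessian is negative semidefinite. Hence $H$ is convex.

Now let $X$ be admissible, and put $b_n=\Pr(X_n\le Q_{k(n)})$. Let the $Y_n$ be independent, each with the distribution of $X_n$ given this event. Take $Y_n=0$ if $b_n=0$. Put $\nu_n=\mathbb EY_n$ and $d_n=\mu_n-\nu_n\in[0,\mu_n]$. Lemma 1 gives $b_n\le\beta_n(d_n)$.

We may generate $X$ from $Y$ using independent coins. With probability $b_n$, keep $X_n=Y_n$. Otherwise draw $X_n$ from its conditional distribution above $Q_{k(n)}$. Then $X\ge Y$. The event $\tau(X)<k$ requires both that $\tau(Y)<k$ and that every good in tiers $k,\dots,K$ is kept. Hence

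$$\Pr(\tau(X)\ge k)\ge1-\Phi_k(d)+\Phi_k(d)\Pr(\tau(Y)\ge k).$$

Multiply by $q_k$, sum over $k$, and use $\Phi_k\ge1-W$. With $r$ as in Lemma 3, this gives

$$\mathbb EQ_{\tau(X)}\ge H(d)+(1-W)r. \tag{4.3}$$

Take $m$ from Lemma 3. The vector $d'=\mu-m$ is feasible in (4.2), and $d'\ge d$. If $\nu_n=0$, then $d'_n=d_n$. Otherwise the inequality $s(2\mu_n-s)\le\mu_n^2$, with $s=\nu_n+m_n$, yields

$$(d'_n)^2-d_n^2=(\nu_n-m_n)(2\mu_n-\nu_n-m_n)\le\mu_n^2\,\frac{\nu_n-m_n}{\nu_n+m_n}\le\frac{2r\mu_n^2}{Q_{k(n)}}.$$

Changing the factors of each $\Phi_k$ one at a time, we obtain

$$H(d')-H(d)\le\sum_nQ_{k(n)}\big(\beta_n(d_n)-\beta_n(d_n')\big)\le\sum_nQ_{k(n)}\frac{(d'_n)^2-d_n^2}{\sigma_n^2}\le2Wr .$$

Since $2W\le1-W$, inequality (4.3) gives $\mathbb EQ_{\tau(X)}\ge H(d')$. ∎

### 4.3. Optimal Menu and Extreme Distribution

Let $\theta$ have distinct values $t_1>\dots>t_K$. Put $D_k=\{n:\theta_n=t_k\}$ and $q_k=\ell(D_k)$. If all $q_k>0$, we call the resulting tiered menu the *menu of $\theta$*. For this menu, $H(\delta)=G(\theta)$. Define

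$$\alpha_k=2t_k\sum_{j\le k}q_j\Phi_j(\delta).$$

**Lemma 4.** (Verification) *Assume (1.1), that all $q_k>0$, and that $\alpha_1\ge\dots\ge\alpha_K$. Then the menu of $\theta$ has guarantee exactly $G(\theta)$, and the product of the $F_n(\delta_n)$ is a worst case.*

*Proof.* Under this product, $S_k(\ell)=0$ for every $k$. The customer therefore buys up to the last tier that contains a high value. The revenue is $H(\delta)=G(\theta)$.

For the reverse bound, let $d$ be feasible in (4.2) and let $n\in D_k$. If $\delta_n<\mu_n$, then $\partial_nH(\delta)=\alpha_k$. If $\delta_n=\mu_n$, then $\partial_nH(\delta)\le\alpha_k$ and $d_n-\delta_n\le0$. With $\alpha_{K+1}=0$, convexity and summation by parts give

$$H(d)-H(\delta)\ge\sum_k\alpha_k\,(d-\delta)(D_k)=\sum_k(\alpha_k-\alpha_{k+1})\big[Q_k-(\mu-d)(C_k)\big]\ge0 .$$

Proposition 2 completes the proof. ∎

**Theorem 1.** (Optimal Menu) *Let the valuations be independent and nonnegative, with $W\le1/3$. The largest guarantee of a submodular menu is $Z^*$. It is attained by the tiered menu of any maximizer $\theta$ of (2.1) with the fewest distinct coordinates. The product of the two-point distributions $F_n(\delta_n)$ is a worst case for this menu.*

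*Proof.* By Proposition 1(a), it suffices to check the hypotheses of Lemma 4. Recall that $G(\theta)=\sum_kq_k(1-\Phi_k)$.

First, every $q_k$ is positive. If $q_k=0$ for some $k\ge2$, raising $t_k$ to $t_{k-1}$ leaves $G$ unchanged. If $q_1=0$, then $K\ge2$ because $Z^*>0$, and lowering $t_1$ to $t_2$ decreases no term of (2.1). Either move gives a maximizer with fewer distinct coordinates. In particular, $q_1>0$ implies $t_1<\bar t$.

Second, $t_K>0$. Otherwise a small increase in $t_K$ would raise $q_K(1-\Phi_K)$ from zero and decrease no other term.

We can therefore move each $t_k$ slightly in either direction without changing the tiers. As $q_k>0$, both one-sided derivatives of $t\mapsto\sum_{n\in D_k}\delta_n(t)$ are positive at $t_k$. Each good that moves satisfies $\delta_n/(\sigma_n^2+\delta_n^2)=t_k$. Thus both one-sided derivatives of $G$ in $t_k$ are positive multiples of $\alpha_k-(1-\Phi_k)$. At a maximum this forces

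$$\alpha_k=1-\Phi_k(\delta),$$

which is nonincreasing in $k$. ∎

In this worst case, all goods of tier $k$ with a positive low value have the same range $1/t_k$. Later tiers have larger ranges.

## 5. Applications

### 5.1. Equal Mean and Variance

Here the goods share their moments, but their distributions may differ.

**Corollary 1.** (No Improvement) *Let $\mu_n=\mu$ and $\sigma_n=\sigma$ for all $n$.*

*(a) Whether or not (1.1) holds, no submodular menu guarantees more than $Z_{LP}$.*

*(b) If $\sigma^2\ge3N\mu^2$, the pure bundle at the price $N(\mu-\delta^*)$ guarantees $Z_{LP}$, where $\delta^*$ is a maximizer in (2.2).*

*Proof.* (a) Lemma 2 and Proposition 1(a) use only that $\delta_n(t)$ is continuous, starts at zero, and increases strictly until it reaches $\mu_n$. We may therefore apply them with $\delta_n(t)=t$ on $[0,\mu]$, for any $W$. The product in the $n$th term of (2.1) is then at least $\beta(\theta_n)^N$. So each term is at most $Z_{LP}/N$.

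(b) Apply Lemma 4 with $K=1$. ∎

**Remark.** Some dispersion condition is necessary in (b), whichever menu is used. Fix $N\ge2$ and $\mu=1$, and let $\sigma\to0$. Taking $\delta=\sigma^{4/5}$ shows that $N-Z_{LP}=O(\sigma^{4/5})$.

Revenue equals $N$ minus the customer's expected surplus and the expected value of unsold goods. If her surplus at constant valuations is at least $\sigma^{2/3}$, the seller loses that much. Otherwise, give good 1 the distribution $F_1(2\sigma^{2/3})$ and keep the other goods constant. Good 1 goes unsold when it is low, which costs $(1/4-o(1))\sigma^{2/3}$. Hence no menu guarantees $Z_{LP}$ when $\sigma$ is small.

### 5.2. Unequal Means and Variances

Let $Z_{\rm pure}$ be the best guarantee of a pure bundle.

**Corollary 2.** (Sharp Gain) *Under (1.1), $Z^*\le N Z_{\rm pure}$. The factor $N$ cannot be lowered, even if the comparison is only with separate sales.*

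*Proof.* Take the optimal menu and put $\Phi_{K+1}=1$. Summation by parts gives

$$Z^*=\sum_kQ_k(\Phi_{k+1}-\Phi_k)\le\sum_kQ_k\Big(1-\prod_{n\in D_k}\beta_n\Big).$$

Replacing every coordinate of $\theta$ by $t_k$ weakly raises the low values in $C_k$ and leaves $D_k$ unchanged. The $k$th term is thus at most $G(t_k,\dots,t_k)$. By Lemma 4 with one tier, this is the guarantee of a pure bundle. Hence $Z^*\le KZ_{\rm pure}\le NZ_{\rm pure}$.

For sharpness we separate the scales of the goods, as Hart and Nisan (2017) do for known distributions. Let $M_n=\mu_1+\dots+\mu_n$. A bundle price above $M_N$ guarantees nothing. Against a price $q\in(M_{n-1},M_n]$, use $F_j(0)$ for $j<n$, $F_n(M_n-q)$ for good $n$, and $F_j(\mu_j)$ for $j>n$. A sale requires a high value, so revenue is at most

$$\frac{q(M_n-q)^2}{\sigma_n^2}+q\sum_{j>n}\frac{\mu_j^2}{\sigma_j^2}\le\frac{4M_n^3}{27\sigma_n^2}+M_n\sum_{j>n}\frac{\mu_j^2}{\sigma_j^2}. \tag{5.1}$$

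Now take $\mu_n=s^n$ and $\sigma_n^2=s^{3n}$, with $s\to\infty$. Then $W\to0$, and (5.1) gives $Z_{\rm pure}\le4/27+o(1)$. By Lemma 1, the separate prices $\mu_n/3$ guarantee at least

$$\sum_n\frac{\mu_n}{3}\big(1-\beta_n(2\mu_n/3)\big)\longrightarrow\frac{4N}{27}.\qquad∎$$

Separate sales are a special case of mixed bundling, so this example contradicts LP's Corollary 3.

For a numerical illustration, take $\mu=(1,100)$ and $\sigma=(2,2000)$. Then (5.1) gives $Z_{\rm pure}<0.04$. Evaluating (2.1) at $\delta=(2/3,200/3)$ gives $Z^*\ge191/2703>0.07$, an uplift of more than 75%.

### 5.3. Identical Distributions

LP begin from i.i.d. valuations. A seller who knows that the distributions coincide can hedge by charging different prices for different goods.

Separate sales then earn $N$ times the revenue of a uniform lottery over $N$ prices for one good. Such finite lotteries, including geometrically spaced ones, are studied by van Eck et al. (2026), and the prices below use the same idea. The main content of the next theorem is that bundle offers cannot improve the leading term.

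**Theorem 2.** (Identical Distributions) *Fix $N\ge2$. Restrict the valuations to be i.i.d. and nonnegative, with mean $\mu$ and variance at most $\sigma^2$. As $\sigma/\mu\to\infty$, the best guarantee over all deterministic menus is*

$$(1+o(1))\,\frac{N\mu}{N+2}\Big(\frac{2\mu}{(N+2)\sigma}\Big)^{2/N},$$

*and separate sales attain it asymptotically.*

*Proof.* Scale so that $\mu=1$. Put $a=1/(N+2)$ and $L=(\sigma/(2a))^{2/N}$. Charge $aL^{n-1}$ for good $n$. The revenue is $\mathbb Ef(X_1)$, where $f(x)=\sum_naL^{n-1}\mathbb I_{\{x>aL^{n-1}\}}$. For $L>1$,

$$f(x)\ge\frac{x-a}{L}-\frac{(x-a)^2}{4aL^{N+1}} .$$

Indeed, the right side is nonpositive for $x\le a$. For $a<x\le aL^N$, we have $f(x)\ge x/L$. For larger $x$, we have $f(x)\ge aL^{N-1}$, which is the maximum of the right side.

Since $L^N=\sigma^2/(4a^2)$, taking expectations gives a revenue of at least $(1-2a-a/\sigma^2)/L$. This has the stated asymptotic value. The matching upper bound is proved in the Supplement. ∎

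Against i.i.d. two-point valuations, pure bundling guarantees at most $Z_{LP}\le4N^2\mu^3/(27\sigma^2)$. The gain from separate sales therefore grows at least as fast as a constant times $(\sigma/\mu)^{2-2/N}$. With $N=2$, $\mu=1$ and $\sigma=10$, the separate prices $0.25$ and $5$ guarantee more than $0.024$. No bundle price guarantees $0.006$.

## 6. Conclusion

For independent nonnegative valuations with $W\le1/3$, formula (2.1) is the exact limit of what submodular pricing can guarantee, and a tiered menu reaches it. Subadditive menus can add only a fraction $O(\sqrt W)$. Within this region and among submodular menus, LP's solution cannot be improved when the moments are equal, and it can be improved by a factor approaching $N$ when they differ. Knowing that the distributions are identical permits an unbounded gain as the variance grows. We have not determined the exact optimum for larger $W$ or for lotteries, nor for unrestricted menus outside the setting of Theorem 2.

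## Supplement: Upper Bound in Theorem 2

Let $\mu=1$ and $L=((N+2)\sigma/2)^{2/N}$. It suffices to consider a sequence $\sigma\to\infty$ with menus whose guarantees are at least $1/(4L)$. Implied constants depend only on $N$.

Let $\pi_n$ be the lowest price of a set containing good $n$. Order the goods so that $\pi_1\le\dots\le\pi_N$, and put $\pi_{N+1}=\infty$. Constant valuations must yield positive revenue, so $\pi_1<N$. The customer's surplus is at least $x_n-\pi_n$, so for every $n$,

$$\text{payment}\le\pi_n+\sum_{j\ne n}x_j. \tag{A-1}$$

**Step 1: the prices are geometrically spaced.** Put $y_k=\min\{\max(\pi_k,1),\sigma^2\}$. Suppose that $y_{k+1}>y_k$, where $1\le k\le N$. Then $\pi_k\le y_k$ and $y_{k+1}\le\pi_{k+1}$.

Let each valuation equal $y_{k+1}$ with probability $1/y_{k+1}$, and zero otherwise. If exactly one valuation is positive, the payment is at most $y_k$. Two or more are positive with probability $O(y_{k+1}^{-2})$, and the payment is then at most $Ny_{k+1}$. The revenue is therefore $O(y_k/y_{k+1})$.

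It follows that $y_{k+1}/y_k=O(L)$ for all $k\le N$. Since $1\le y_1\le N$ and $y_{N+1}=\sigma^2=\Theta(L^N)$, we conclude that

$$\pi_k=\Theta(L^{k-1})\qquad(2\le k\le N).$$

For large $\sigma$, only $\{1\}$ can sell at constant valuations. Its price $a:=\pi_1$ therefore lies in $(0,1)$.

**Step 2: a three-point distribution.** Choose $k<N$ to maximize $\lambda=\pi_{k+1}/\pi_k$, so that $\pi_N\le a\lambda^{N-1}$. For $0<\delta\le1-a$, put

$$y=\pi_{k+1}-N=\Theta(L^k),\qquad z=(\sigma^2-y)/\delta .$$

Let each valuation be $a$ plus a jump. The jump equals $y$ with probability $(1-a-\delta)/y$, equals $z$ with probability $\delta/z$, and is zero otherwise. The mean is $1$ and the variance is at most $y+\delta z=\sigma^2$. Without jumps nothing is bought. Three cases remain.

*Some jump equals $z$.* By (A-1), independence and a union bound, this case contributes at most

$$\frac{\delta}{z}\sum_n(\pi_n+N)=(1+o(1))\frac{\delta^2\pi_N}{\sigma^2}.$$

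*There is exactly one jump, of size $y$, at good $n$.* If $n>k$, that good is unaffordable and nothing is bought. If $n=1$, the customer pays $a$. If $2\le n\le k$, she pays at most $\pi_n+N$. These amounts sum to $(1+o(1))\pi_k$, so the contribution is at most $(1+o(1))(1-a-\delta)/\lambda$.

*There are several jumps, all of size $y$.* This has probability $O(y^{-2})$. If $k\ge2$, the payment is $O(y)$ and the contribution is $O(L^{-2})$. If $k=1$, the goods beyond the second are unaffordable. Also $x_2<\pi_2-a$, so both $\{2\}$ and $\{1,2\}$ give less surplus than $\{1\}$. The payment is at most $a$, and the contribution is again $O(L^{-2})$.

Uniformly in $\delta$, the guarantee is thus at most

$$(1+o(1))\Big[\frac{1-a-\delta}{\lambda}+\frac{a\delta^2\lambda^{N-1}}{\sigma^2}\Big]+O(L^{-2}). \tag{A-2}$$

**Step 3: optimization.** Write $\delta=s(1-a)$ and $u=a(1-a)\lambda^N/\sigma^2$. The bracket in (A-2) equals

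$$\Big(\frac{a(1-a)^{N+1}}{\sigma^2}\Big)^{1/N}\cdot u^{-1/N}(1-s+us^2).$$

Choose $s=\min\{1,1/(2u)\}$. The second factor becomes $u^{1-1/N}$ for $u\le1/2$, and $u^{-1/N}(1-1/(4u))$ for $u\ge1/2$. Its maximum occurs at $u=(N+1)/4$ and equals $\frac N{N+1}\big(\frac4{N+1}\big)^{1/N}$.

Also $a(1-a)^{N+1}\le(N+1)^{N+1}/(N+2)^{N+2}$. Multiplying the two bounds shows that the bracket is at most $N/((N+2)L)$. ∎
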